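# What Exploration Reveals: Reward-Free Inference in Linear Bandits with Rich Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a curved action set, low regret forces the expected design matrix of a linear bandit algorithm to grow in every direction. The design matrix involves no rewards. We ask whether the actions already determine the parameter $\theta$, for an observer who sees no rewards and does not know the algorithm. The difficulty is the norm $r=\|\theta\|$, which has no effect on the ranking of the arms. If the regret is within a factor $K$ of optimal, one explicit estimator has asymptotic risk $\mathbb E\cosh\log(\hat r/r)\le K$ under every prior with a density. Unless a constant guess is already better, no observer can guarantee less, even one who knows the algorithm. On the sphere we prove a finite-horizon version, and every asymptotically minimax algorithm has $\lambda_{\min}(V_n)\sim\sqrt n/\|\theta\|$. Lower-dimensional action sets reveal more: the actions of an optimal learner seeking the top eigenvector of a matrix determine the whole matrix, up to a multiple of the identity. Finally, hiding a norm that ranges over $[a,b]$ multiplies the optimal regret by exactly $(a+b)/(2\sqrt{ab})$.

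## 1 INTRODUCTION

A bandit algorithm is built to collect reward, but its data are often used for inference as well. Banerjee et al. (2023) showed that these aims are compatible on curved action sets. Any algorithm with $O(\sqrt n)$ regret has $\lambda_{\min}(\mathbb EV_n)=\Omega(\sqrt n)$, where $V_n$ is the design matrix. Assuming a high-probability version of this bound, they estimate $\|\theta\|$ and cluster agents by least squares.

In those applications the information comes from the rewards, and $V_n$ only measures its precision. Yet the constant in their bound depends on $\|\theta\|$. This suggests a different question. *Can $\theta$ be read off the actions alone, if nothing is known about the algorithm except its regret?*

At first sight it cannot. The parameters $\theta$ and $\theta/2$ rank the arms identically, and actions with small regret under $\theta$ have even smaller regret under $\theta/2$. However, a learner must explore, and the right amount depends on the scale. Too much exploration is costly when the norm is large, and too little leaves the direction unknown when the norm is small.

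We turn this observation into an exact law: the minimax risk of the observer equals the competitive ratio of the learner, until it reaches the risk of a constant guess (Theorem 2.3). We then treat action sets on which the optimal arm misses many coordinates of $\theta$, and recover those too (Theorem 3.2). We close with applications to concealment and to clustering.

**Related work.** The non-identifiability of rewards from optimal behaviour goes back to Ng and Russell (2000). Guo et al. (2022) observed that exploration can remove it. They estimate the gaps of a finite-armed bandit from the actions of UCB or successive elimination, and note that a natural algorithm-agnostic estimator is inconsistent. Guha et al. (2024) treat linear bandits when the demonstrator runs phased elimination. Petriconi et al. (2026) recover a demonstrator's internal gap estimates within a specified family of sampling rules. These works all use the form of the algorithm.

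Nekipelov et al. (2015) assume only low regret, and study the parameters under which the observed play has low regret. Our estimate of the direction follows their idea. In our model that set is closed under shrinking $\theta$, so it cannot determine the norm. Abdel Sadek et al. (2026) bound the loss from acting on rewards inferred from a no-regret learner.

For inference with rewards, Fan et al. (2025) describe the design matrix of LinUCB on the ball, Güçlü et al. (2026) derive regret bounds from design growth, and Ma et al. (2026) trade regret against confidence interval length. The split of regret into exploration and estimation error is due to Rusmevichientong and Tsitsiklis (2010); see also Zhu et al. (2026). We keep this split random, instead of optimizing over it. Explore-then-commit with a preliminary norm estimate appears in Zhang et al. (2025). Local priors and truncated losses are standard in efficiency theory (van der Vaart, 1998).

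**Notation.** We write $\theta=ru$ with $r=\|\theta\|$ and $u\in\mathcal S^{d-1}$. The pseudo-inverse of $H$ is $H^+$. Multiplicative errors are measured by
$$\phi(z)=\tfrac12(z+1/z)=\cosh\log z\ \ge\ 1+\tfrac12\log^2z,$$
with $\phi(0)=\phi(\infty)=\infty$. Ties are broken measurably.

**Problem setting.** The action set $\mathcal X\subset\mathbb R^d$, $d\ge2$, is compact and spans $\mathbb R^d$. In round $t$ the learner plays $A_t\in\mathcal X$ and receives $\langle A_t,\theta\rangle$ plus independent $N(0,1)$ noise. A *learner* is a sequence of possibly randomized policies, one for each horizon $n$. Put
$$\sigma(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad \Delta_\theta(x)=\sigma(\theta)-\langle x,\theta\rangle,\qquad R_n(\theta)=\sum_{t=1}^n\Delta_\theta(A_t).$$
Let $x_\theta$ be an optimal arm, chosen to depend only on $u$. Let $V_n=\sum_tA_tA_t^\top$ and $\bar A=\frac1n\sum_tA_t$. The *observer* sees only $A_1,\dots,A_n$, and can therefore evaluate the function $R_n(\cdot)$ at any candidate parameter.

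## 2 MAIN RESULT

**Definition 2.1 (Rich action set).** Let $U$ be a closed spherical cap of positive radius, or the whole sphere, and let $\Theta=\{ru:u\in U,\ a\le r\le b\}$ with $0<a<b$. The set $\mathcal X$ is *regular* on $\Theta$ if, on an open cone containing $\Theta$, the function $\sigma$ is $C^2$ and neither $\sigma(\theta)$ nor $H_\theta=\nabla^2\sigma(\theta)$ vanishes. It is *rich* if, moreover, $H_\theta$ has rank $d-1$ there.

**Examples of rich action sets.** Centred ellipsoids are rich on every $\Theta$. The $\ell_p$ balls, $1<p<\infty$, are rich away from the coordinate hyperplanes. Compact Locally Constant Hessian and Locally Convex surfaces, in the sense of Banerjee et al. (2023), are rich near $\theta$ by the implicit function theorem, provided the optimal arm is unique, is not a critical point of the defining function, and has nonzero reward.

We need a unit in which to measure regret. A *design* is a finite positive measure $\nu$ on $\mathcal X$ with $V_\nu=\int xx^\top d\nu\succ0$. Writing $\nu(f)=\int f\,d\nu$, define
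$$c(\theta)=\inf_\nu\Big[\nu(\Delta_\theta)+\tfrac12\operatorname{tr}(H_\theta V_\nu^{-1})\Big]=\inf_\nu\sqrt{2\,\nu(\Delta_\theta)\operatorname{tr}(H_\theta V_\nu^{-1})}.\tag{1}$$
The two forms agree by rescaling $\nu$. This program is a curved analogue of the allocation problem of Lattimore and Szepesvári (2017). The second form shows that $c(ru)=c(u)$. By Lemma D.1, $c$ is positive and continuous, and $c=d-1$ on the sphere.

**Definition 2.2.** A learner is *$K$-competitive* if
$$\limsup_{n\to\infty}\ \sup_{\theta\in\Theta}\frac{\mathbb E_\theta R_n(\theta)}{c(\theta)\sqrt n}\le K.$$
A *prior* is a probability density on $\Theta$. Under a prior, a sequence of losses $L_n$ has *risk* $\sup_{M}\limsup_n\mathbb E\min(L_n,M)$.

The results below show that the smallest attainable $K$ is $1$. On the sphere, being $1$-competitive just means being asymptotically minimax on $\Theta$.

Our observer takes the direction that best explains the actions. It then chooses the norm at which those actions incur half of the optimal regret:
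$$\hat u\in\arg\min_{v\in U}R_n(v),\qquad \hat r=\frac{c(\hat u)\sqrt n}{2R_n(\hat u)}.\tag{2}$$
The estimator does not use $K$, $a$, $b$, the prior or the learner.

**Theorem 2.3.** *Let $\mathcal X$ be rich on $\Theta$, and put $K^*=(a+b)/(2\sqrt{ab})$.*

*(a) For every $K$-competitive learner and every prior, $\hat u-u\to0$ in probability, and $\phi(r/\hat r)$ has risk at most $K$. In particular, $\hat r\hat u$ is consistent for $\theta$ when $K=1$.*

*(b) Let $K\ge1$ and $K'<\min(K,K^*)$. There are a $K$-competitive learner and a prior under which every estimator of $r$ from the actions has risk at least $K'$. This includes estimators tailored to that learner and prior.*

The constant guess $\sqrt{ab}$ has risk at most $K^*$. Hence the observer's minimax risk, over priors and $K$-competitive learners, is exactly $\min(K,K^*)$.

**Comparison with finite action sets.** On a finite set, a worst-case regret guarantee need not reveal anything about the norm. Precede any learner by playing each arm $\lceil n^{1/3}\rceil$ times, and commit if one empirical mean leads all others by $n^{-1/12}$. A wrong commitment has probability $e^{-\Omega(n^{1/6})}$, so for bounded parameters this adds only $O(n^{1/3})$ regret. If the optimal arm is unique, then with probability tending to one the actions form a fixed sequence that depends only on that arm. Reading gaps from pull counts requires something stronger, such as the instance-optimality of Lai and Robbins (1985).

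**Dependence on dimension.** The risk bound has none. Regret within a factor $1+\varepsilon$ of optimal gives the squared error $\log^2(\hat r/r)$ a risk of at most $2\varepsilon$, on every rich set.

### 2.1 Key Technique: Overview

On the sphere the argument is short, and it holds at every horizon. Let $\hat u=\bar A/\|\bar A\|$, chosen arbitrarily if $\bar A=0$. Let $P$ be the orthogonal projection onto $\hat u^\perp$, and let $\mu_1,\dots,\mu_{d-1}$ be the eigenvalues of $PV_nP$ on $\hat u^\perp$. Each of them yields an estimate of the norm.

**Theorem 2.4.** *Let $\mathcal X=\mathcal S^{d-1}$ and $\beta>0$, and put $\hat r_j=\sqrt n/(\mu_j+\beta)$. Let $g$ be the density of $\Lambda*N(0,\beta^{-1}I)$ for a compactly supported distribution $\Lambda$. Draw $\theta$ from the density proportional to $\|\theta\|g(\theta)$. For every $n$ and every policy,*
$$\frac1{d-1}\sum_{j=1}^{d-1}\mathbb E\,\phi(r/\hat r_j)\ \le\ \frac{\mathbb ER_n(\theta)}{(d-1)\sqrt n}+\frac{\beta\,\mathbb Er}{2\sqrt n}.$$

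*Proof.* Let $w_j$ be the corresponding orthonormal eigenvectors. Since $P\bar A=0$,
$$R_n(\theta)=\frac r2\sum_t\|A_t-u\|^2\ge\frac r2\sum_t\|PA_t-Pu\|^2=\frac12\sum_j\Big(r\mu_j+\frac nr\langle\theta,w_j\rangle^2\Big).$$
Suppose first that $\theta\sim g$. Given the mixture centre and the history, $\theta$ is Gaussian with covariance $(V_n+\beta I)^{-1}$. The conditional second moment of $\langle\theta,w_j\rangle$ is therefore at least
$$w_j^\top(V_n+\beta I)^{-1}w_j\ge\frac1{\mu_j+\beta}.$$
Under the density in the theorem, the weight $r$ cancels the factor $1/r$. Hence $\mathbb E[\langle\theta,w_j\rangle^2/r]\ge\mathbb E[1/(r(\mu_j+\beta))]$. Finally,
$$\frac12\Big(r\mu_j+\frac n{r(\mu_j+\beta)}\Big)=\sqrt n\,\phi(r/\hat r_j)-\frac{\beta r}2.\qquad\square$$

Suppose the expected regret is at most $K_n(d-1)\sqrt n$ on an open set. Take $\Lambda$ supported inside that set and $\beta=\log^2n$. The right side is then at most $K_n+o(1)$. Thus every $\tilde O(\sqrt n)$ algorithm reveals the norm up to logarithmic factors. For optimal learners the spectrum is determined to first order.

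**Corollary 2.5.** *On the sphere, for every $1$-competitive learner and every prior, each eigenvalue $\lambda$ of $V_n$ other than the largest satisfies $\lambda\|\theta\|/\sqrt n\to1$ in probability.*

## 3 MORE GENERAL ACTION SPACES

On a rich set the optimal arm misses one coordinate of $\theta$. On a $k$-dimensional action set it misses $d-k$ of them. We now show that the actions can reveal the whole matrix $H_\theta=\partial x_\theta/\partial\theta$.

**Definition 3.1 (Locally explorable manifold).** Let $\mathcal X$ be a compact smooth $k$-dimensional submanifold, without boundary, of a sphere centred at the origin. Suppose it is regular on $\Theta$. It is *locally explorable* if, throughout the cone of Definition 2.1, $H_\theta$ has rank $k$ and
$$\Delta_\theta(x)\ge\tfrac12x^\top H_\theta^+x\qquad\text{for all }x\in\mathcal X.\tag{3}$$

The range of $H_\theta$ is then the tangent space at $x_\theta$. By (7) in Appendix D, the two sides of (3) agree to second order at $x_\theta$. So (3) says that distant arms give no cheaper tangential information than nearby arms. The sphere satisfies it, since $1-y\ge(1-y^2)/2$. Lemma D.1 gives $c\equiv k$ for these sets.

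Let $\hat x$ be an arm nearest to $\bar A$. Let $P$ be the orthogonal projection onto the tangent space at $\hat x$, and put $\hat H=PV_nP/\sqrt n$.

**Theorem 3.2.** *Let $\mathcal X$ be locally explorable. Let $\kappa_1,\dots,\kappa_k$ be the eigenvalues of $(H_\theta^+)^{1/2}\hat H(H_\theta^+)^{1/2}$ on the range of $H_\theta$. For every $K$-competitive learner and every prior, $\hat x-x_\theta\to0$ in probability, and $\frac1k\sum_j\phi(\kappa_j)$ has risk at most $K$. If $K=1$, then $\hat H-H_\theta\to0$ in probability.*

**Learning a top eigenvector.** The arms are the matrices $vv^\top$ with $v\in\mathcal S^{p-1}$, and the mean reward is $v^\top\theta v$ for a symmetric matrix $\theta$. Suppose its top eigenvalue $\lambda_1$ is simple and positive, with unit eigenvector $w$. Put $\Gamma=\lambda_1I-\theta$.

Identify $z\in w^\perp$ with the tangent vector $(wz^\top+zw^\top)/\sqrt2$. A perturbation $E$ of $\theta$ moves $w$ by $\Gamma^+Ew$ to first order, so $H_\theta=\Gamma^+$ in these coordinates. Condition (3) reads $v^\top\Gamma v\ge\langle v,w\rangle^2v^\top\Gamma v$, which holds.

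Let $\hat w$ be a top unit eigenvector of $\sum_tv_tv_t^\top$, and let $z_t$ be the projection of $v_t$ onto $\hat w^\perp$. For every $1$-competitive learner, Theorem 3.2 gives
$$\frac2{\sqrt n}\sum_t\langle v_t,\hat w\rangle^2z_tz_t^\top\ \longrightarrow\ (\lambda_1I-\theta)^+$$
in probability. The learner seeks one eigenvector, but its actions disclose every eigenspace and every eigenvalue gap. Only a common shift of all rewards is left undetermined.

**Learning an orthogonal matrix.** Let $\mathcal X=O(p)$, and let $\theta=WS$ be the polar decomposition of an invertible matrix. The optimal arm is $W$. On tangent vectors $W\Omega$, with $\Omega$ skew, the form $H_\theta^+$ is $\operatorname{tr}(S\Omega^\top\Omega)$.

If $Y$ is the symmetric part of $W^\top x$, then (3) reads $\operatorname{tr}(S(I-Y))\ge\frac12\operatorname{tr}(S(I-Y^2))$. This holds because $(I-Y)^2\succeq0$. For $p\ge3$ the form determines $S$, since a symmetric matrix whose eigenvalues have all pairwise sums zero must vanish. So the actions of a $1$-competitive learner determine all of $\theta$.

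## 4 APPLICATIONS

### 4.1 Concealing the Norm

A learner may wish to hide how much its decisions are worth. Theorem 2.3 says that its actions contain an estimate of $r$ with distortion at most $K$. We now show the converse. The learner may choose a noisy summary of $r$, pay its distortion as a factor in the regret, and reveal nothing else about $r$.

#### 4.1.1 Algorithm and its Regret Bound

Fix levels $s_1,\dots,s_L>0$, continuous functions $q_l:(0,\infty)\to[0,1]$ that sum to one, and $\eta>0$. Appendix C constructs a finite partition of the sphere into cells, and a finitely supported design $\nu_i$ for each cell $i$.

**Algorithm 1 (Explore at a declared scale).**

1. Play $d$ fixed linearly independent arms $\lceil n^{1/4}\rceil$ times each, and form the least squares estimate $\tilde\theta$. Let $I$ be the cell containing $\tilde\theta/\|\tilde\theta\|$, and draw $J\sim q(\|\tilde\theta\|)$.
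2. In a fixed order, play each atom $x$ of $\nu_I$ exactly $\lceil\sqrt n\,\nu_I(\{x\})/s_J\rceil$ times. Form the least squares estimate $\check\theta$ from these rewards only.
3. Play $x_{\check\theta}$ in all remaining rounds.

**Theorem 4.1.** *Let $\mathcal X$ be regular on $\Theta$.*

*(a) Uniformly on $\Theta$, Algorithm 1 satisfies*
$$\mathbb E_\theta R_n(\theta)\le(1+\eta)\,c(u)\sqrt n\sum_lq_l(r)\,\phi(r/s_l)+o(\sqrt n).$$

*(b) There are maps $\Psi_n$, not depending on $r$, with the following property. Fix $r\in[a,b]$, draw $u$ from any density on $U$, and draw $J'\sim q(r)$ independently. The laws of $(A_1,\dots,A_n)$ and $\Psi_n(u,J')$ are $o(1)$ apart in total variation.*

Fine grids of levels give $(1+1/m)$-competitive learners for every $m$. Letting $m$ grow slowly with $n$ gives a $1$-competitive learner.

Call a learner *norm-concealing* if, for $u$ uniform on $U$, the laws of its actions at any two norms in $[a,b]$ are $o(1)$ apart in total variation. The direction is unknown to the observer here. This matters, because the final angular error of Algorithm 1 depends on $r$.

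**Corollary 4.2.** *If $\mathcal X$ is rich on $\Theta$, the infimum of $K$ over norm-concealing $K$-competitive learners is $(a+b)/(2\sqrt{ab})$.*

### 4.2 Clustering without Rewards

In the clustering problem of Banerjee et al. (2023), agents run OFUL and send their estimates to a centre. Suppose instead that $N$ agents run separate, unknown $K$-competitive learners on a rich set, and the centre sees only their actions. Their parameters may have any joint law whose marginals are priors. A cluster is a set of agents with the same parameter. Use the distance $\max(\|u-u'\|,|\log(r/r')|)$.

**Corollary 4.3.** *Suppose distinct parameters are more than $4t$ apart. Link two agents when their estimates (2) are within $2t$. The probability of a wrong clustering is at most $N(K-1)/(\cosh t-1)+o(1)$.*

*Proof.* The clustering is correct if every estimate is within $t$ of its target. Apply Theorem 2.3(a), Markov's inequality for $\min(\phi(r/\hat r),\cosh t)-1$, and a union bound. $\square$

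This separates clusters even when they have the same optimal arm.

## 5 CONCLUSION

On rich action sets, the amount of exploration is itself an estimate of the parameter, and the regret determines exactly how accurate it must be. Our guarantees average over a prior, which may be confined to an arbitrarily small neighbourhood. We do not claim them at every individual parameter. Beyond the sphere they are asymptotic, and our optimal learners know the horizon. The corresponding law for anytime learners remains open.

## A RICH ACTION SETS (PROOF OF THEOREM 2.3(a))

### A.1 Local Priors

Let $\mathcal X$ be regular on $\Theta$, and fix a $K$-competitive learner. For an interior point $\theta_0$ of $\Theta$ and $\varepsilon>0$, the *local prior* is $N(\theta_0,\beta^{-1}I)$ with $\beta=\varepsilon\sqrt n$. Given all actions and rewards, $\theta$ is Gaussian with covariance $\Sigma=(V_n+\beta I)^{-1}$. Call its mean $\bar\theta$. Both $\theta$ and $\bar\theta$ tend to $\theta_0$ in $L^2$. Define
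$$W_n=\frac1{c(\theta_0)}\Big[\frac{R_n(\bar\theta)}{\sqrt n}+\frac{\sqrt n}2\operatorname{tr}(H_{\theta_0}\Sigma)\Big]\ge0.$$

**Lemma A.1.** *Under the local prior, $\limsup_n\mathbb EW_n\le K$.*

*Proof.* The event $\theta\notin\Theta$ has probability $e^{-\Omega(\sqrt n)}$, and always $R_n(\theta)=O(n\|\theta\|)$. By continuity of $c$,
$$\mathbb ER_n(\theta)\le(K+o(1))\,c(\theta_0)\sqrt n.$$
Conditioning on the history gives $\mathbb E[R_n(\theta)-R_n(\bar\theta)]=n\,\mathbb E[\sigma(\theta)-\sigma(\bar\theta)]$.

Write $\sigma$ as its second-order Taylor polynomial at $\theta_0$ plus a remainder $e$. The polynomial contributes exactly $\frac n2\mathbb E\operatorname{tr}(H_{\theta_0}\Sigma)$. Since $\sigma$ is Lipschitz, for each $\delta>0$ there is $C_\delta$ such that
$$|e(\theta_0+h)|\le\delta\|h\|^2+C_\delta\|h\|^4\qquad\text{for all }h.$$
By Jensen's inequality, the second and fourth moments of $\|\bar\theta-\theta_0\|$ are at most those of $\|\theta-\theta_0\|$. The remainder therefore contributes at most $2\delta d\sqrt n/\varepsilon+O(1)$ in absolute value. As $\delta$ is arbitrary, this is $o(\sqrt n)$. $\square$

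**Lemma A.2.** *Let $\kappa_1,\dots,\kappa_k\ge0$ be functions of $\theta\in\Theta$ and the actions. Suppose that under every local prior*
$$W_n\ge\frac1{2k}\sum_{j=1}^k\Big(\kappa_j+\frac1{\kappa_j+C\varepsilon}\Big)-o_P(1),\tag{4}$$
*where $C$ does not depend on $\theta_0$ or $\varepsilon$. Then $L_n=\frac1k\sum_j\phi(\kappa_j)$ has risk at most $K$ under every prior $\pi$.*

*Proof.* For $M\ge1$, the function $\phi_M=\min(\phi,M)$ is $2M^2$-Lipschitz on $[0,\infty)$. Hence
$$\tfrac12\Big(z+\frac1{z+\delta}\Big)=\phi(z+\delta)-\frac\delta2\ge\phi_M(z)-3M^2\delta.$$
Let $Z_n=\frac1k\sum_j\phi_M(\kappa_j)$ when $\theta\in\Theta$, and $Z_n=0$ otherwise. By (4), the variable $(Z_n-W_n-3M^2C\varepsilon)_+$ tends to zero in probability. It is bounded by $M$, so its mean tends to zero as well.

Put $\ell_n(\theta)=\mathbb E_\theta Z_n$, and let $g_n$ be the density of $N(0,\beta^{-1}I)$. Lemma A.1 now gives
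$$\limsup_n\,(\ell_n*g_n)(\theta_0)\le K+3M^2C\varepsilon$$
at every interior $\theta_0$, hence $\pi$-almost everywhere. Since $\|\pi*g_n-\pi\|_1\to0$ and $0\le\ell_n\le M$,
$$\int\ell_n\,\pi=\int(\ell_n*g_n)\,\pi+o(1).$$
Apply the reverse Fatou lemma and then let $\varepsilon\to0$. This gives $\limsup_n\mathbb E_\pi Z_n\le K$. Finally, $\min(L_n,M/k)\le Z_n$ on $\Theta$, and $M$ is arbitrary. $\square$

### A.2 Finishing the Proof

**The direction.** On a rich set, the continuous function $(u,v)\mapsto\Delta_v(x_u)$ on $U\times U$ vanishes only when $v=u$. Indeed, if it vanishes, then $\sigma$ is affine on the segment from $u$ to $v$. So $H_u(v-u)=0$, and the rank condition forces $v=\pm u$. If $v=-u$, every arm is optimal for $u$, which contradicts uniqueness of the optimal arm.

By (9) in Appendix D, $\|\bar A-x_u\|^2\le R_n(\theta)/(\alpha n)$. Also $0\le\Delta_{\hat u}(\bar A)\le\Delta_u(\bar A)$ by the choice of $\hat u$. Thus $\Delta_{\hat u}(x_u)\to0$ in probability, uniformly over $\Theta$. By compactness, so does $\hat u-u$.

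**The norm.** Work under a local prior with $\theta_0=r_0u_0$. Put $D=R_n(\hat u)$ and
$$\kappa=\frac r{\hat r}=\frac{2rD}{c(\hat u)\sqrt n}.$$
Since $rD\le R_n(\theta)$ on $\Theta$, we have $\kappa=O_P(1)$. With probability tending to one, $\bar\theta\in\Theta$, and then $R_n(\bar\theta)\ge\|\bar\theta\|D$. So the first term of $W_n$ is at least $\kappa/2-o_P(1)$.

Fix a design $\nu_0$ with $V_{\nu_0}\succeq I$, and let $C_0=\max_{v\in U}\nu_0(\Delta_v)$. The design $\nu=\sum_t\delta_{A_t}+\beta\nu_0$ has $V_\nu\succeq\Sigma^{-1}$. Applying (1) at $\hat u$ gives
$$\operatorname{tr}(H_{\hat u}\Sigma)\ge\operatorname{tr}(H_{\hat u}V_\nu^{-1})\ge\frac{c(\hat u)^2}{2(D+C_0\beta)}.$$
We have $\sqrt n\|\Sigma\|\le1/\varepsilon$, and $H_{\hat u}/r\to H_{\theta_0}$ in probability. So the second term of $W_n$ is at least
$$\frac1{2(\kappa+C\varepsilon)}-o_P(1),\qquad C=\frac{2bC_0}{\min_Uc}.$$
This is (4) with $k=1$, and Lemma A.2 bounds the risk. If $K=1$, then $\kappa\to1$ in probability, because $\phi\ge1+\frac12\log^2$. $\square$

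## B LOCALLY EXPLORABLE MANIFOLDS (PROOF OF THEOREM 3.2)

Let $G=V_n-n\bar A\bar A^\top\succeq0$. The nearest-point property gives $P(\bar A-\hat x)=0$. Also $P\hat x=0$, because $\mathcal X$ lies on a centred sphere. Hence $P\bar A=0$ and $\hat H=PGP/\sqrt n$. By (9), for $\theta\in\Theta$,
$$\operatorname{tr}G+n\|\bar A-x_\theta\|^2=\sum_t\|A_t-x_\theta\|^2\le R_n(\theta)/\alpha.$$
So $G=O_P(\sqrt n)$, $\hat x-x_\theta\to0$ and $P-P_\theta\to0$, where $P_\theta$ projects onto the range of $H_\theta$. These statements hold in probability, under priors and under local priors.

Work under a local prior. The rank is constant, so $H_\theta^+$ is continuous in $\theta$, and $H_{\bar\theta}^+-PH_\theta^+P\to0$. By (3), with probability tending to one,
$$\frac{R_n(\bar\theta)}{\sqrt n}\ge\frac{\operatorname{tr}(H_{\bar\theta}^+V_n)}{2\sqrt n}\ge\frac{\operatorname{tr}(H_{\bar\theta}^+G)}{2\sqrt n}=\frac12\sum_j\kappa_j+o_P(1).$$

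For $S\succ0$ we have $S^{-1}\succeq(PSP)^+$. To see this, restrict $y$ to the range of $P$ in the identity $x^\top S^{-1}x=\max_y(2x^\top y-y^\top Sy)$. It follows that $\sqrt n\,\Sigma\succeq P(\hat H+\varepsilon I)^{-1}P$. Since $PH_{\theta_0}P-H_\theta\to0$,
$$\sqrt n\operatorname{tr}(H_{\theta_0}\Sigma)\ge\operatorname{tr}\big(H_\theta(\hat H+\varepsilon I)^{-1}\big)-o_P(1)\ge\sum_j\frac1{\kappa_j+\varepsilon\|H_\theta^+\|}-o_P(1).$$
For the last step, let $e_j$ be orthonormal eigenvectors belonging to the $\kappa_j$. The vectors $H_\theta^{1/2}e_j$ and $(H_\theta^+)^{1/2}e_j$ have inner product one. Apply Cauchy–Schwarz to them with the weights $(\hat H+\varepsilon I)^{-1}$ and $\hat H+\varepsilon I$.

As $c=k$, we obtain (4) with $C=\max_\Theta\|H_\theta^+\|$, and Lemma A.2 bounds the risk. If $K=1$, every $\kappa_j$ tends to $1$ in probability. Then $\hat H=P_\theta\hat HP_\theta+o_P(1)=H_\theta+o_P(1)$. $\square$

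*Proof of Corollary 2.5.* On the sphere $H_\theta=(I-uu^\top)/r$, so Theorem 3.2 gives $r\mu_j/\sqrt n\to1$. By interlacing, the second largest eigenvalue of $V_n$ is at most $\max_j\mu_j$. For $y=t\hat u+w$ with $w\perp\hat u$, bounding the cross term $2t\,\hat u^\top Gw$ gives
$$y^\top V_ny\ge n\big(\|\bar A\|^2-\tfrac12\big)t^2+\big(\min_j\mu_j-2\|G\|^2/n\big)\|w\|^2.$$
Since $\|\bar A\|\to1$ and $G=O_P(\sqrt n)$, we get $\lambda_{\min}(V_n)\ge\min_j\mu_j-O_P(1)$. $\square$

## C CONCEALMENT: PROOFS OF RESULTS

**The designs.** For each $u\in U$, rescaling a nearly optimal design in (1) gives a design with
$$2\nu(\Delta_u)<(1+\eta)c(u),\qquad \operatorname{tr}(H_uV_\nu^{-1})<(1+\eta)c(u).\tag{5}$$
By Carathéodory's theorem it may be taken finitely supported. For fixed $\nu$, condition (5) is open in $u$. By the Lebesgue number lemma, there is $\rho>0$ such that any subset of $U$ of diameter at most $3\rho$ is served by one design.

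Partition the sphere into finitely many cells of diameter at most $\rho$, with null boundaries. Choose $\nu_i$ to satisfy (5) at every $u\in U$ within distance $\rho$ of cell $i$.

*Proof of Theorem 4.1(a).* Step 1 costs $O(n^{1/4})$. Given $I$ and $J$, step 2 costs $\sqrt n\,(r/s_J)\,\nu_I(\Delta_u)+O(1)$. The error $\check\theta-\theta$ is then centred Gaussian with covariance at most $s_JV_{\nu_I}^{-1}/\sqrt n$. By (7) and Gaussian tails, the expected cost of step 3 is at most
$$\frac{\sqrt n}2\,\frac{s_J}r\operatorname{tr}(H_uV_{\nu_I}^{-1})+o(\sqrt n).$$
The total is $O(\sqrt n)$ for each of the finitely many pairs $(I,J)$. With probability tending to one, uniformly on $\Theta$, cell $I$ is within $\rho$ of $u$. Then (5) bounds the total by $(1+\eta)c(u)\sqrt n\,\phi(r/s_J)+o(\sqrt n)$. Finally, $\mathbb P(J=l)\to q_l(r)$ uniformly. $\square$

*Proof of Theorem 4.1(b).* The actions are a deterministic function of $(I,J,\check u)$, where $\check u=\check\theta/\|\check\theta\|$. Let $i(v)$ be the cell containing $v$. Define $\Psi_n(v,l)$ as the value of that function at $(i(v),l,v)$.

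Generate in advance the step 2 error $\xi_{il}$ for each possible pair $(i,l)$. These errors are independent of $u$ and tend to zero in probability. Generate $J$ and $J'$ by inversion from one independent uniform variable, so that $\mathbb P(J\ne J')\to0$. Put
$$T_\xi(v)=\frac{rv+\xi}{\|rv+\xi\|},\qquad u'=T_{\xi_{i(u),J'}}(u).$$
Almost surely $u$ lies in the interior of a cell. So, with probability tending to one, $I=i(u)=i(u')$, $J=J'$ and $\check u=u'$. On this event the actions equal $\Psi_n(u',J')$.

It remains to show that $(u',J')$ converges to $(u,J')$ in total variation. As $\xi\to0$, the maps $T_\xi$ are diffeomorphisms of the sphere that tend to the identity in $C^1$. Hence, for every integrable $f$, the image of the measure $f\,dv$ under $T_\xi$ tends to $f\,dv$ in total variation. This follows from the change of variables formula for continuous $f$, and by $L^1$ approximation in general. Condition on $J'$ and the errors, apply this fact to the density of $u$ restricted to each cell, and sum over the cells. $\square$

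**Lemma C.1.** *Let $a<a'<b'<b$, and let the intervals $I_1=[a'-\delta,a']$ and $I_2=[b',b'+\delta]$ lie in $[a,b]$. Suppose that, for $u$ uniform on $U$, the action laws at any two norms in $I_1\cup I_2$ are $o(1)$ apart in total variation. Then under some prior every estimator has risk at least $K'=\phi(\sqrt{b'/a'})$.*

*Proof.* Take $u$ uniform on $U$. Independently, take $r$ uniform on $I_1$ or on $I_2$, with probability $1/2$ each. For $r_1\in I_1$, $r_2\in I_2$ and any guess $y$,
$$\tfrac12\big[\phi(r_1/y)+\phi(r_2/y)\big]=\phi\big(\sqrt{r_1r_2}/y\big)\,\phi\big(\sqrt{r_2/r_1}\big)\ge K'.\tag{6}$$
The bound remains true if both losses are truncated at $2K'$. Integrate the truncated inequality against the action law at $r_1$. In the second term, replacing that law by the law at $r_2$ costs $o(1)$. Average over $r_1$ and $r_2$, using dominated convergence. $\square$

*Proof of Theorem 2.3(b).* For $K'\le1$, any $1$-competitive learner will do. Otherwise choose $a<a'<b'<b$ with $\phi(\sqrt{b'/a'})=K'$. This is possible because $K'<K^*=\phi(\sqrt{b/a})$.

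Fix $K''\in(K',K)$. Cover $[a,b]$ by finitely many intervals $\{r:\phi(r/s_l)<K''\}$, with $s_1=\sqrt{a'b'}$. The first interval contains $[a'-\delta,b'+\delta]$ for small $\delta$. Choose a subordinate partition of unity $q$ with $q_1=1$ on $[a'-\delta,b'+\delta]$, extended constantly outside $[a,b]$.

For small $\eta$, Algorithm 1 is $K$-competitive by Theorem 4.1(a). By Theorem 4.1(b), it satisfies the hypothesis of Lemma C.1. $\square$

*Proof of Corollary 4.2.* With the single level $\sqrt{ab}$, Algorithm 1 is norm-concealing and $(1+\eta)K^*$-competitive. Conversely, for a norm-concealing $K$-competitive learner, Lemma C.1 and Theorem 2.3(a) give $K\ge\phi(\sqrt{b'/a'})$. Let $a'\downarrow a$ and $b'\uparrow b$. $\square$

## D TECHNICAL LEMMAS

On the cone of Definition 2.1, the unique optimal arm is $x_\theta=\nabla\sigma(\theta)$. Homogeneity gives $H_{ru}=H_u/r$ and $H_\theta\theta=0$. By Taylor's theorem, uniformly on compact subsets,
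$$x_{\theta+h}=x_\theta+H_\theta h+o(\|h\|),\qquad\Delta_\theta(x_{\theta+h})=\tfrac12h^\top H_\theta h+o(\|h\|^2).\tag{7}$$
The inequality $\Delta_{\theta+h}(x)\ge0$ can be rewritten as
$$\Delta_\theta(x)\ge\langle x-x_\theta,h\rangle-\big[\sigma(\theta+h)-\sigma(\theta)-\langle x_\theta,h\rangle\big].\tag{8}$$
Take $h$ to be a small fixed multiple of $x-x_\theta$. For each compact subset of the cone, this gives $\alpha>0$ with
$$\Delta_\theta(x)\ge\alpha\|x-x_\theta\|^2\qquad\text{for all }x\in\mathcal X.\tag{9}$$

**Lemma D.1.** *On the cone of Definition 2.1, $c$ is continuous and $0<c(\theta)\le\operatorname{rank}H_\theta$. The upper bound is attained if (3) holds.*

*Proof.* Write $H=H_\theta$, and fix a design $\nu_0$ with $V_{\nu_0}\succeq I$. Call a $d\times d$ matrix $B$ *feasible at $\theta$* if $\frac12\|Bx\|^2\le\Delta_\theta(x)$ on $\mathcal X$.

**Duality.** We show, by the equivalence argument of optimal design (Fedorov, 1972), that
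$$c(\theta)=\max\{\operatorname{tr}(BH^{1/2}):B\text{ feasible at }\theta\}.\tag{10}$$
For feasible $B$ and any design $\nu$,
$$\operatorname{tr}(BH^{1/2})\le\tfrac12\operatorname{tr}(BV_\nu B^\top)+\tfrac12\operatorname{tr}(HV_\nu^{-1})\le\nu(\Delta_\theta)+\tfrac12\operatorname{tr}(HV_\nu^{-1}).$$

Conversely, for $\delta>0$ minimize
$$F(\nu)=\nu(\Delta_\theta+\delta)+\tfrac12\operatorname{tr}\big(H(V_\nu+\delta I)^{-1}\big)$$
over finite positive measures. A minimizer exists by weak compactness. Put $B_\delta=H^{1/2}(V_\nu+\delta I)^{-1}$. Optimality under adding a point mass gives $\frac12\|B_\delta x\|^2\le\Delta_\theta(x)+\delta$. Optimality under rescaling gives
$$\nu(\Delta_\theta+\delta)=\tfrac12\operatorname{tr}(B_\delta V_\nu B_\delta^\top)\le\tfrac12\operatorname{tr}(B_\delta H^{1/2}).$$
Using the design $\nu+\delta\nu_0$ in (1), we obtain
$$c(\theta)-\delta\,\nu_0(\Delta_\theta)\le F(\nu)\le\operatorname{tr}(B_\delta H^{1/2}).$$
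The matrices $B_\delta$ are bounded, because $\mathcal X$ spans $\mathbb R^d$. Any limit point as $\delta\to0$ proves (10).

**Bounds.** Let $\Pi_\theta=I-x_\theta\theta^\top/\sigma(\theta)$. Since $\Pi_\theta x_\theta=0$, (9) shows that $tH^{1/2}\Pi_\theta$ is feasible for small $t>0$. Its value in (10) is $t\operatorname{tr}H>0$. Under (3), the matrix $(H^+)^{1/2}$ is feasible, with value $k=\operatorname{rank}H$.

For the upper bound, choose $h_1,\dots,h_k$ with $h_i^\top Hh_j=\delta_{ij}$. Put mass $1/(2t^2)$ on each of the $2k$ arms $x_{\theta\pm th_j}$, and let $t\to0$. By (7), $\nu(\Delta_\theta)\to k/2$. Since $xx^\top+yy^\top\succeq\frac12(x-y)(x-y)^\top$,
$$V_\nu\succeq\sum_jHh_jh_j^\top H-o(1)I=H-o(1)I.$$
Adding $\delta\nu_0$ and then letting $\delta\to0$ gives $c(\theta)\le k$.

**Continuity.** By (1), $c$ is an infimum of continuous functions, so it is upper semicontinuous. For lower semicontinuity, let $B$ attain (10) at $\theta$. Then $Bx_\theta=0$. Feasibility at $x_{\theta+th}$, with $t\to0$, gives $\|BHh\|^2\le h^\top Hh$ for all $h$. Hence $BHB^\top\preceq I$.

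Fix $\delta\in(0,1)$. We claim that for all $\vartheta$ near $\theta$ and all $x\in\mathcal X$, with $z=x-x_\vartheta$,
$$\Delta_\vartheta(x)\ge\tfrac{1-\delta}2\|Bz\|^2.\tag{11}$$
By continuity of the Hessian, there is $\rho>0$ such that (11) follows from (8), with $h=B^\top Bz$, whenever $\|Bz\|\le\rho$ and $\|\vartheta-\theta\|\le\rho$. If $\|Bz\|>\rho$, feasibility at $\theta$ gives $\Delta_\vartheta(x)\ge\frac12\|Bz\|^2-o(1)$ as $\vartheta\to\theta$, uniformly in $x$. This again implies (11).

Now $\Pi_\vartheta x=z+x_\vartheta\Delta_\vartheta(x)/\sigma(\vartheta)$. The gaps are bounded and $Bx_\vartheta\to0$, so
$$\|B\Pi_\vartheta x\|\le\big((1-\delta)^{-1/2}+o(1)\big)\sqrt{2\Delta_\vartheta(x)}.$$
Thus $(1-\delta)B\Pi_\vartheta$ is feasible at all $\vartheta$ near $\theta$, and it converges to $(1-\delta)B$. By (10), $\liminf_{\vartheta\to\theta}c(\vartheta)\ge(1-\delta)c(\theta)$. Let $\delta\to0$. $\square$
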